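# A short convergence proof for a distributed algorithm for the OPF problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Devane and Lestas proposed a dual decomposition algorithm with local auxiliary variables for the convex relaxation of the Optimal Power Flow (OPF) problem. We give a short, self-contained proof of their convergence theorem, based on a Lyapunov function that decreases in a single step. Under their Slater assumption, the proof applies to every regularization weight $\rho>0$ and all positive step sizes with divergent sum and supremum below $2\rho/(3\rho^2+2)$. From any starting point, the dual and auxiliary variables converge, and the full iterates converge to the set of fixed points. Here a fixed point may use any minimizer of the regional problems.**

## I. Introduction

The Optimal Power Flow (OPF) problem asks for the cheapest way to meet the loads of a power network within its physical limits. When several operators share a network, each would like to solve only its own part of this problem. Devane and Lestas [1] designed such a method for the semidefinite relaxation studied in [2]. Prices coordinate the regions, and each region adds to its cost a quadratic penalty centred at a local auxiliary variable.

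Their main result [1, Theorem 5] states that, for sufficiently small steps, the iterates converge to the set of fixed points. The difficulty is that the squared distance to a fixed point decreases at a rate that controls only one of the algorithm's two residuals. The proof in [1] therefore analyzes cases of equality, stacks consecutive iterates, and appeals to LaSalle's theorem. Its step size bound depends on the trajectory and on an unknown fixed point.

In this paper we subtract the optimal value of the regional problems from a multiple of the squared distance. The change in that value supplies the missing residual. The whole estimate follows from one elementary inequality, with no analysis of equality cases, no comparison of consecutive primal iterates, and no invariance principle. It also gives a step size bound depending only on the regularization weight $\rho$. We make explicit three points that the statement in [1] leaves unspecified: the nonzero weight $\rho$ is positive, the step sizes have divergent sum, and a fixed point may use any regional minimizers. Remarks 1–3 show that none of these can be dropped.

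The closest other work is the golden ratio primal-dual algorithm of Chang and Yang [3], which builds on [4]. For small constant steps, the method of [1] is an instance of it (Remark 4). The proof of [3, Theorem 3.1] covers more general objectives, but it combines the optimality conditions of two consecutive iterations and requires fixed parameters. Related auxiliary variable schemes are studied in [6] and, in continuous time, in [7], [8]. The idea of subtracting a saddle function from an energy is not new. Seung [9] subtracts it from the kinetic energy of a descent-ascent flow, and Zhang and Luo [10] use a regularized dual value in a potential for nonconvex problems. Our contribution is to combine this idea with the distance estimate of [1].

Section II describes the problem and the algorithm. Section III treats the fixed points and then proves the convergence theorem, and Section IV concludes.

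## II. Formulation of the problem

We use the model of [1] in condensed notation. All norms are Euclidean.

### A. The OPF problem

The network consists of finitely many regions $\mathcal I$ joined by tie-lines. Each tie-line is cut at its midpoint, and both of its regions receive a dummy bus there. This bus is attached to the region's endpoint of the tie-line by a line of admittance $\eta\ne0$, twice that of the tie-line.

At the physical buses, the real power, reactive power and voltage magnitude have finite lower and upper limits. No limits are imposed at the dummy buses. Instead, the two dummy buses of a tie-line must satisfy *consistency constraints*: their complex power injections sum to zero and their voltage magnitudes agree. The cost is a convex quadratic function of the real powers generated at the physical buses. In [1] the regions form a tree, which justifies omitting phase constraints. Our analysis does not use this property.

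### B. Convex relaxation and regional decomposition

The relaxation replaces the voltage vector of region $\mathcal I$ by a real positive semidefinite matrix $W^{\mathcal I}$ of arbitrary rank. Write $W^{\mathcal I}=\sum_j X_jX_j^T$, where $X_j$ stacks the real and imaginary parts of a complex vector $x_j$, and put $H=\sum_j x_jx_j^*$. If $Y$ is the region's admittance matrix, the squared voltage magnitude and the complex power injection at bus $k$ are

$$H_{kk}\qquad\text{and}\qquad \sum_l \overline{Y_{kl}}\,H_{kl}. \tag{1}$$

These are linear functions of $W^{\mathcal I}$, written as traces in [1], [2].

Let $W=(W^{\mathcal I})_{\mathcal I}$, and define:

- $\mathcal R$, the closed convex set of positive semidefinite collections $W$ that obey the physical limits;
- $f(W)$, the total cost, which is convex, continuous, and bounded on $\mathcal R$;
- $TW$, the vector listing the real power, reactive power and squared voltage magnitude at each dummy bus, the last with opposite signs on the two sides of a tie-line;
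- $A$, the matrix that adds the two triples belonging to each tie-line, so that $AA^T=2I$.

The map denoted by $\mathbf U$ in [1] is $AT$, and the relaxed OPF problem is

$$\underset{W\in\mathcal R}{\text{minimize}}\ \ f(W)\qquad\text{subject to}\qquad ATW=0. \tag{2}$$

As in [1], Slater's condition is assumed throughout.

*Assumption 1:* Problem (2) has a feasible point in the relative interior of $\mathcal R$.

The following theorem contains the remaining facts about the model that the convergence proof needs.

*Theorem 1:* A subset of $\mathcal R$ on which $TW$ is bounded is itself bounded. Moreover, (2) has a solution $W_*$, and there is a vector $\lambda_*$ such that

$$f(W)+\lambda_*\cdot ATW\ \ge\ f(W_*)\qquad\text{for all }W\in\mathcal R. \tag{3}$$

*Proof:* The norm of a positive semidefinite matrix is at most its trace, and $\operatorname{Tr}W^{\mathcal I}=\sum_kH_{kk}$. At a physical bus, $H_{kk}\le V_{\max}^2$, where $V_{\max}$ is the largest voltage limit. At a dummy bus, $H_{kk}$ is an entry of $TW$ up to sign. This proves the first claim.

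Let $W$ be feasible, and consider a tie-line whose dummy buses $\ell,\ell'$ are attached to $k,k'$. By (1), their injections are $\bar\eta(H_{\ell\ell}-H_{\ell k})$ and $\bar\eta(H'_{\ell'\ell'}-H'_{\ell'k'})$. Consistency and positive semidefiniteness give $H_{\ell\ell}=H'_{\ell'\ell'}=:t$ and

$$2t=|H_{\ell k}+H'_{\ell'k'}|\le2\sqrt t\,V_{\max}.$$

Hence $t\le V_{\max}^2$, so the feasible set is compact and a solution exists.

Finally, we use the Lagrange multiplier theorem [11, Theorem 28.2]. Suppose a convex function has a finite infimum $p$ over a convex set subject to affine equations, and some feasible point lies in the relative interior of the set. The theorem gives a multiplier for which the Lagrangian is at least $p$ on the whole set. This is (3). ■

### C. Distributed solution of the combined problem

Collect the dual variables $\lambda$ and the auxiliary variables $z$ into a state $s=(\lambda,z)$. For $\rho>0$, define

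$$L(W,s)=f(W)+\lambda\cdot ATW+\frac\rho2\|TW-z\|^2. \tag{4}$$

By Theorem 1, $L(\cdot,s)$ has compact sublevel sets in $\mathcal R$. It therefore has a minimum value $\Phi(s)$ over $\mathcal R$, attained on a nonempty set $\mathcal W(s)$. The minimization separates into one problem for each region. The algorithm of [1, (10)–(12)], run without its stopping test, is as follows.

---

**Algorithm 1** Regularized dual decomposition [1].

For $n=0,1,2,\dots$, with $s_n=(\lambda_n,z_n)$, compute

$$W_{n+1}\in\mathcal W(s_n), \tag{5}$$

$$\lambda_{n+1}=\lambda_n+\alpha_nATW_{n+1}, \tag{6}$$

$$z_{n+1}=z_n+\rho\alpha_n(TW_{n+1}-z_n). \tag{7}$$

---

In [1], the solver in (5) must return the same answer whenever it receives the same data. We allow any choice of minimizer.

## III. Convergence analysis

Our only tool is the standard quadratic growth inequality at a minimizer. If $W_s\in\mathcal W(s)$ and $y=TW_s$, then

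$$L(W,s)\ \ge\ \Phi(s)+\frac\rho2\|TW-y\|^2\qquad\text{for all }W\in\mathcal R. \tag{8}$$

To see this, note that $G(W)=L(W,s)-\frac\rho2\|TW-y\|^2$ is convex, being $f$ plus an affine function. For $0<t\le1$, it follows that

$$\Phi(s)\le L\big((1-t)W_s+tW,s\big)\le(1-t)\Phi(s)+tG(W)+\frac{\rho t^2}2\|TW-y\|^2.$$

Subtracting $(1-t)\Phi(s)$, dividing by $t$ and letting $t\downarrow0$ gives (8).

By (8), all minimizers in $\mathcal W(s)$ have the same image $y=y(s)$ under $T$. We may thus define the residuals $u=Ay$ and $v=\rho(y-z)$, and write (6), (7) as

$$s_{n+1}=s_n+\alpha_nr(s_n),\qquad r(s)=(u,v). \tag{9}$$

Let $S=\{s:r(s)=0\}$. A *fixed point* of Algorithm 1 is a pair $(W_*,s_*)$ with $s_*\in S$ and $W_*\in\mathcal W(s_*)$, that is, a constant solution of (5)–(7). At such a point, $TW_*=z_*$, $Az_*=0$ and $\Phi(s_*)=f(W_*)$.

*Theorem 2:* Let $\rho>0$. Then a fixed point exists. Every fixed point satisfies (3), and so its primal component solves (2).

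*Proof:* Take $W_*,\lambda_*$ from Theorem 1 and put $s_*=(\lambda_*,TW_*)$. By (3), $W_*$ minimizes $L(\cdot,s_*)$, so $(W_*,s_*)$ is a fixed point. Conversely, at any fixed point the quadratic terms in (8) cancel, leaving (3). ■

We can now prove the main theorem.

*Theorem 3:* Let Assumption 1 hold, let $\rho>0$, and let the step sizes $\alpha_n>0$ satisfy

$$\sup_n\alpha_n<\frac{2\rho}{3\rho^2+2},\qquad\sum_n\alpha_n=\infty. \tag{10}$$

Then, for every starting value and every choice of minimizers in Algorithm 1, there is $\bar s\in S$ such that

$$s_n\to\bar s\qquad\text{and}\qquad\operatorname{dist}\big(W_n,\mathcal W(\bar s)\big)\to0.$$

In particular, $(W_n,\lambda_n,z_n)$ converges to the set of fixed points.

*Proof:* Take any fixed point $(W_*,s_*)$ and define

$$\mathcal V(s)=\rho\|s-s_*\|^2+\Phi(s_*)-\Phi(s). \tag{11}$$

Fix a state $s$, with its associated $y$ and $r=(u,v)$, and let $s^+=s+\alpha r$ with $\alpha>0$.

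*The distance.* Applying (3) at $W_s$ and (8) at $W_*$ gives, respectively, the two inequalities

$$(\lambda-\lambda_*)\cdot u+\frac\rho2\|y-z\|^2\ \le\ \Phi(s)-\Phi(s_*)\ \le\ \frac\rho2\|z-z_*\|^2-\frac\rho2\|y-z_*\|^2.$$

The second of these shows that

$$\mathcal V(s)\ge\frac\rho2\big(\|s-s_*\|^2+\|y-z_*\|^2\big). \tag{12}$$

Comparing the outer expressions, with $y=z+v/\rho$, gives

$$\rho\,(s-s_*)\cdot r\le-\|v\|^2. \tag{13}$$

*The optimal value.* Let $W\in\mathcal R$, and put $d=TW-y$ and $q=A^Tu-\rho v$. Expanding (4) and then using (8),

$$\begin{aligned}L(W,s^+)&=L(W,s)+\alpha\big(\|u\|^2-\|v\|^2\big)+\alpha\,q\cdot d+\frac{\rho\alpha^2}2\|v\|^2\\&\ge\Phi(s)+\alpha\big(\|u\|^2-\|v\|^2\big)+\alpha\,q\cdot d+\frac\rho2\|d\|^2.\end{aligned}$$

The last two terms sum to at least $-\alpha^2\|q\|^2/(2\rho)$. Also $\|q\|^2\le(2+\rho^2)\|r\|^2$, by $AA^T=2I$ and the Cauchy–Schwarz inequality. Minimizing over $W$ yields

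$$\Phi(s^+)\ge\Phi(s)+\alpha\big(\|u\|^2-\|v\|^2\big)-\frac{2+\rho^2}{2\rho}\,\alpha^2\|r\|^2. \tag{14}$$

By (13), the first term of (11) changes by at most $-2\alpha\|v\|^2+\rho\alpha^2\|r\|^2$ on passing from $s$ to $s^+$. Combining this with (14), we obtain

$$\mathcal V(s^+)\le\mathcal V(s)-\alpha\Big(1-\frac{3\rho^2+2}{2\rho}\,\alpha\Big)\|r\|^2. \tag{15}$$

*The limit.* By (10), (12) and (15), $\mathcal V(s_n)$ is nonnegative and nonincreasing, and $\sum_n\alpha_n\|r(s_n)\|^2<\infty$. By (12), the sequences $s_n$ and $TW_{n+1}$ are bounded, and so is $W_{n+1}$ by Theorem 1. Since $\sum_n\alpha_n=\infty$, there is a subsequence along which $r(s_n)\to0$ and $(W_{n+1},s_n)\to(\bar W,\bar s)$.

Passing to the limit in $L(W_{n+1},s_n)\le L(W,s_n)$ shows that $\bar W\in\mathcal W(\bar s)$. Hence $r(s_n)\to r(\bar s)$ and $\Phi(s_n)\to\Phi(\bar s)$ along the subsequence. In particular, $(\bar W,\bar s)$ is a fixed point.

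Now use this fixed point in (11). Then $\mathcal V(s_n)\to0$ along the subsequence, and hence along the whole sequence by monotonicity. By (12), $s_n\to\bar s$. The same passage to the limit now places every cluster point of the bounded sequence $W_n$ in $\mathcal W(\bar s)$. ■

Inequality (13) is a form of [1, (19)], and re-centring at a cluster point is the usual argument for Fejér monotone sequences. The simplification comes from (14), which provides the term $\|u\|^2$ that (13) lacks.

The next three remarks are not needed for the proof. They justify our reading of [1, Theorem 5] for networks with at least one tie-line.

*Remark 1:* The hypothesis $\rho\ne0$ in [1] must mean $\rho>0$. By (1), increasing $H_{\ell\ell}$ at a dummy bus preserves both the cost and membership of $\mathcal R$, while moving $TW$ to infinity along a ray. For $\rho<0$, the function (4) is therefore unbounded below, and the algorithm is undefined.

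*Remark 2:* An upper bound on the steps cannot suffice by itself. For $s_*\in S$ we have $u=A(y-z_*)$, so (13) rearranges to

$$\rho\|y-z_*\|^2\le\big(\rho(z-z_*)-A^T(\lambda-\lambda_*)\big)\cdot(y-z_*).$$

Thus $\rho\|y-z_*\|\le\sqrt{2+\rho^2}\,\|s-s_*\|$. It follows that $\|r(s)\|\le K\operatorname{dist}(s,S)$ for some $K>0$ depending only on $\rho$, and so

$$\operatorname{dist}(s_{n+1},S)\ge(1-K\alpha_n)\operatorname{dist}(s_n,S).$$

Suppose that $Az_0\ne0$, so that $\operatorname{dist}(s_0,S)>0$, and that $\alpha_n<1/K$ for all $n$. Then $s_n$ never reaches $S$. If also $\sum_n\alpha_n<\infty$, it stays a positive distance from $S$.

*Remark 3:* Given a deterministic solver $\sigma(s)\in\mathcal W(s)$, one might count only the pairs $(\sigma(s_*),s_*)$ with $s_*\in S$ as fixed points. If $\sigma$ is continuous at $\bar s$, Theorem 3 gives convergence to such a pair, because $W_{n+1}=\sigma(s_n)$. For arbitrary deterministic solvers, this narrower statement is false.

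Indeed, suppose the lower voltage limits are at least $V_{\min}>0$, and select a physical bus $k$ in each region. Multiplying the vectors $x_j$ by complex numbers of modulus one leaves $H$ unchanged. A regional minimizer can therefore be chosen so that its diagonal entry $\sum_j(\operatorname{Re}x_{j,k})^2$ is either $0$ or $H_{kk}\ge V_{\min}^2$. Let each region make the first choice when its own block of $v$ vanishes, and the second otherwise. All the selected entries then vanish when $s\in S$.

Take a run that satisfies (10) and never reaches $S$, as in Remark 2. It has $v\ne0$ infinitely often, since otherwise we would eventually have $y(s_n)=z_n=\bar z$ and $r(s_n)=0$. Its iterates are thus infinitely often at distance at least $V_{\min}^2$ from every pair $(\sigma(s_*),s_*)$.

*Remark 4:* Let $g(y)=\inf\{f(W):W\in\mathcal R,\ TW=y\}$. Then $y(s)=\operatorname{prox}_{g/\rho}(z-A^T\lambda/\rho)$. For a constant step $\alpha<1/\rho$, iteration (9) is therefore the iteration of [3] for minimizing $g(y)$ subject to $Ay=0$. Its primal step is $1/\rho$, its dual step is $\alpha$, and its averaging parameter is $\psi=1/(1-\rho\alpha)$. See [5] for a discussion of the known parameter ranges for that method. We do not claim that the constant in (10) is optimal.

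## IV. Conclusions

We have proved the convergence theorem of [1] using a Lyapunov function formed from the squared distance to a fixed point and the optimal value of the regional problems. Its decrease in one step controls both residuals, after which only a compactness argument is needed. For $\rho>0$ and under Slater's condition, the result holds for all positive step sizes satisfying (10). That condition can be checked before the algorithm is run and involves no information about the network.
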